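# The optimal tail exponent of response adaptive designs with restricted randomization, and its uniform attainment for up to three treatments

Claude

*Autonomous unpublished manuscript*

**MSC:** 62L05, 62P10, 60F10

**Keywords:** Average reward criterion; Large deviations; Multi-arm clinical trial; Response adaptive design; Restricted randomization

## Abstract

Response adaptive designs are considered in which each of $K$ treatments is assigned with probability at least $\gamma\in(0,1/K)$, the responses follow a one-parameter exponential family, and the best treatment is unique. Among designs that maximize the average reward, the fastest exponential rate of decay is determined for the probability that the best treatment receives too small a proportion of the subjects. A necessary and sufficient condition is given for one design to attain this rate at all parameter values. The condition is proven to hold for two and three treatments, for every family and every $\gamma$. It fails for every $K\ge4$ when the responses are binary and $\gamma$ is small. For families with nonnegative skewness, it holds for every $K$ provided that $(K-1)\gamma\le1/5$.

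## 1. Introduction

Response adaptive designs (RADs) are meant to give the best treatment to more subjects than balanced randomization does. A trial is run only once, however, and a design that does well on average may still give most subjects an inferior treatment. Thall et al. (2015) raised this as an ethical objection to RADs, and Robertson et al. (2023) reviewed the ensuing debate. A common safeguard is to keep every allocation probability above a floor $\gamma$ (Cheng and Berry (2007); Wathen and Thall (2017)).

Yi and Wang (2023) studied this class of designs for two treatments under the average reward criterion. Their Theorem 3.3 states that the proportion of subjects on the better treatment converges almost surely to $1-\gamma$ under their policy, but it gives no rate. They examined the left tail of this proportion by simulation, chose their tuning parameters to keep it thin, and left three or more treatments aside. We determine how thin the tail can be, and when a single design can make it that thin at all parameter values.

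The lower bound of Hu et al. (2006) concerns the variance of allocation proportions and does not control their tails. Tails have mostly been studied for bandit algorithms without a floor. Salomon and Audibert (2011) proved limits on the concentration of regret. Fan and Glynn (2021) found tail exponents for algorithms attaining the bound of Lai and Robbins (1985), and a sharp trade-off between the tail and the mean of the regret. Simchi-Levi et al. (2023) obtained the optimal orders in such trade-offs, and Panda and Agrawal (2026) treated general reward distributions. For the different problem of selecting the best arm after the experiment, Komiyama et al. (2022) characterized minimax error exponents, and Degenne (2023) showed that a uniformly best exponent need not be attainable even with two arms.

In those settings an arm can be chosen with certainty. Under a floor, a trial can also go wrong through the randomization itself, and the design has limited means of correcting this. Our lower bound combines the two sources of error and is sharp at every parameter value. Our main result is that one design attains it at all parameter values for $K\le3$, and that this can fail for every $K\ge4$. To our knowledge, neither the exponent nor this threshold was known. The proofs do not rely on the results of Yi and Wang (2023).

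Section 2 sets up the model and the rate function. Section 3 gives the results and an explicit procedure for two treatments. Section 4 evaluates the exponents, and Section 5 concludes. Longer proofs are in the appendices.

## 2. The decision model and the rate function

Responses to treatment $k\in\{1,\dots,K\}$ are independent with density $f(y,\theta_k)=\exp\{\theta_ky-\psi(\theta_k)\}$ with respect to a measure $\mu$. The parameters lie in an open interval $\Theta$ on which $\psi''>0$, and a larger mean $\psi'(\theta_k)$ is better. Let $\Theta_*$ be the set of $\theta\in\Theta^K$ with a unique largest coordinate, whose index is $b=b(\theta)$.

Subject $i$ receives treatment $\delta_i$ and responds at once with $Y_i$. After $n$ subjects, treatment $k$ has group size $N_k(n)$ and sample mean $\bar Y_k(n)$. A policy $\pi$ gives the conditional distribution $\pi_i=(\pi_{i1},\dots,\pi_{iK})$ of $\delta_i$ given the past. Fix $0<\gamma<1/K$, and let $\Pi$ be the class of policies with all $\pi_{ik}\ge\gamma$.

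Put $\rho=1-(K-1)\gamma$, and let $W^j$ be the vector with $\rho$ in position $j$ and $\gamma$ elsewhere. A policy *favors* $j$ when it uses $W^j$. The largest average reward in $\Pi$ is $\sum_kW_k^b\psi'(\theta_k)$, and it is achieved exactly when $E_\theta N_b(n)/n\to\rho$. We call $\pi$ *average optimal* if this holds for all $\theta\in\Theta_*$.

The Kullback–Leibler divergence $D(\xi,\alpha)=\psi(\alpha)-\psi(\xi)-\psi'(\xi)(\alpha-\xi)$ is the sum of
$$D^+(\xi,\alpha)=\int_{a>\xi}(\alpha-a)^+\psi''(a)\,da,\qquad D^-(\xi,\alpha)=\int_{a<\xi}(a-\alpha)^+\psi''(a)\,da .$$
For $j\ne b$ and $z,y>0$, let $\xi_0=(z\theta_b+y\theta_j)/(z+y)$ and define
$$\begin{aligned}J_j(z,y)&=z\psi(\theta_b)+y\psi(\theta_j)-(z+y)\psi(\xi_0)=zD(\xi_0,\theta_b)+yD(\xi_0,\theta_j)\\&=\int\min\{z(\theta_b-a)^+,\ y(a-\theta_j)^+\}\,\psi''(a)\,da.\end{aligned}\tag{1}$$
Splitting the integral at any $\xi\in\Theta$ gives
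$$J_j(z,y)\le zD^+(\xi,\theta_b)+yD^-(\xi,\theta_j).\tag{2}$$
In particular, for $\lambda\in\Theta^K$,
$$J_j(z,y)\le zD(\lambda_b,\theta_b)+yD(\lambda_j,\theta_j)\quad\text{if }\lambda_b\le\lambda_j.\tag{3}$$
Let $J=J(\theta)=\min_{j\ne b}J_j(\gamma,\rho)>0$. By (1), the minimum is attained at a second best treatment.

Write $\mathrm{kl}(y,\rho)=y\log\frac y\rho+(1-y)\log\frac{1-y}{1-\rho}$. The rate function is
$$I_\theta(x)=\min\{aJ+(1-a)\,\mathrm{kl}(y,\rho):\ 0\le a\le1,\ 0\le y\le\rho,\ a\gamma+(1-a)y\le x\}.\tag{4}$$
It describes a trial in which the responses mislead for a fraction $a$ of the time and the randomization is unlucky afterwards. The function $I_\theta$ is convex and nonincreasing, and it is positive exactly for $x<\rho$.

For $\beta\ge0$, put
$$g(\beta)=-\log(1-\rho+\rho e^{-\beta}),\qquad \Lambda(\theta,\beta)=\min\{g(\beta),\ \gamma\beta+J(\theta)\}.$$
The function $g(\beta)=\min_{y\le\rho}\{\mathrm{kl}(y,\rho)+\beta y\}$ is increasing, concave and at most $\rho\beta$. By (4) and convex duality,
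$$\Lambda(\theta,\beta)=\min_{x\ge0}\{I_\theta(x)+\beta x\},\qquad I_\theta(x)=\sup_{\beta\ge0}\{\Lambda(\theta,\beta)-\beta x\}\quad(x>0).$$

We call $\pi$ *tail optimal at* $\theta$ if
$$P_\theta(N_b(n)\le xn)\le e^{-nI_\theta(x)+o(n)}\quad\text{for every }0<x<\rho .$$
This is equivalent to
$$e_\pi(\theta,\beta):=\liminf_{n\to\infty}-\frac1n\log E_\theta e^{-\beta N_b(n)}\ \ge\ \Lambda(\theta,\beta)\quad\text{for all }\beta\ge0.\tag{5}$$
Indeed, (5) gives the tail bound by Markov's inequality. For the converse, divide the range of $N_b(n)/n$ into intervals of length $\epsilon$ to get $e_\pi\ge\Lambda-\beta\epsilon$.

A policy is *uniformly tail optimal* if it is tail optimal at every $\theta\in\Theta_*$. Every policy in $\Pi$ has $\limsup N_b(n)/n\le\rho$ almost surely (a.s.). By the Borel–Cantelli lemma, a uniformly tail optimal policy therefore has $N_b(n)/n\to\rho$ a.s. and is average optimal.

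## 3. The lower bound and tail optimal policies

We first show that $I_\theta$ is the best possible exponent at each parameter value.

**Theorem 3.1.** *Let $K\ge2$.*

*(1) Every average optimal $\pi\in\Pi$ satisfies, for all $\theta\in\Theta_*$ and $0<x<\rho$,*
$$P_\theta(N_b(n)\le xn)\ge e^{-nI_\theta(x)-o(n)}.$$

*(2) For each treatment $b$, some average optimal policy in $\Pi$ is tail optimal at every $\theta\in\Theta_*$ whose best treatment is $b$.*

The proof is in Appendix A.

The policy in part (2) treats $b$ preferentially, so it does not show that the exponents for different best treatments are compatible. To decide this, we characterize the attainable exponents. For $v\in\mathbb R^K$, define
$$G(v)=-\log\min_j\sum_kW_k^je^{-v_k}.$$
The minimum is attained at any $j$ with $v_j=\max_kv_k$, and it equals the minimum over all permitted allocation vectors. The function $G$ is increasing in each coordinate, and adding a constant to all coordinates adds that constant to $G$.

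Given $\lambda\in\Theta^K$, finitely many pairs $(\theta^i,\beta_i)\in\Theta_*\times[0,\infty)$ and a probability vector $p$, put
$$v^i_k=\beta_i\mathbf 1\{k=b(\theta^i)\}+D(\lambda_k,\theta^i_k),\qquad \bar v=\sum_ip_iv^i .$$
Each coordinate of $\bar v$ is smallest at $\lambda=\sum_ip_i\theta^i$, where
$$\sum_ip_iD(\lambda_k,\theta_k^i)=\sum_ip_i\psi(\theta^i_k)-\psi(\lambda_k).\tag{6}$$

**Theorem 3.2.** *Let $\Gamma$ be a continuous function on $\Theta_*\times[0,\infty)$. There is a policy $\pi\in\Pi$ with $e_\pi\ge\Gamma$ everywhere if and only if*
$$G(\bar v)\ge\sum_ip_i\Gamma(\theta^i,\beta_i)\tag{7}$$
*for all choices of the pairs, $p$ and $\lambda$.*

The proof is in Appendix B. Necessity uses geometric means of likelihoods, as in Chernoff (1952). Sufficiency adapts the approachability idea of Blackwell (1956), in its potential function form (Cesa-Bianchi and Lugosi (2006)), to exponential moments.

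The next lemma is the step that is special to three treatments. It is proven in Appendix C.

**Lemma 3.3.** *If $K=3$ and $\Gamma=\Lambda$, then (7) holds for any two pairs and all $p$ and $\lambda$.*

**Theorem 3.4.**

*(1) If $K=2$ or $K=3$, a uniformly tail optimal policy exists for every family in Section 2 and every $0<\gamma<1/K$.*

*(2) Let $K\ge4$ and let the responses be binary, with success probabilities ranging over $(0,1)$. For all sufficiently small $\gamma$, there are two parameter vectors such that no policy in $\Pi$ is tail optimal at both. This also holds for $(K,\gamma)=(4,0.02)$ and $(5,0.05)$.*

*(3) If $\psi'''\ge0$ on $\Theta$ and $(K-1)\gamma\le1/5$, a uniformly tail optimal policy exists. This covers exponential responses, Poisson responses, and normal responses with a known common variance.*

*Proof of (1).* We verify (7) for $\Gamma=\Lambda$. Fix $\lambda$ and the pairs, and write $\Lambda_i=\Lambda(\theta^i,\beta_i)$. If $\lambda_l$ is a largest coordinate of $\lambda$, then
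$$W^l\cdot v^i\ge\Lambda_i\quad\text{for every }i.\tag{8}$$
This follows from $g(\beta_i)\le\rho\beta_i$ when $b(\theta^i)=l$, and from (3) otherwise. Hence (7) holds whenever all coordinates of $\bar v$ are equal, because then $G(\bar v)=W^l\cdot\bar v$.

For each $j$, consider the polytope of probability vectors $p$ such that $\bar v_j\ge\bar v_k$ for all $k\ne j$. These polytopes cover the simplex. On each of them $G(\bar v)-\sum_ip_i\Lambda_i$ is concave in $p$, so it suffices to check the vertices.

At a vertex with $s$ positive weights, at least $s-1$ of the $K-1$ defining inequalities are equalities. If $s\ge K$, all coordinates of $\bar v$ are therefore equal. If $s=1$, then $G(v^i)\ge g(\beta_i)\ge\Lambda_i$. The only remaining case is $K=3$ and $s=2$, which is Lemma 3.3. ∎

*Proof of (2).* Put $\beta=\log7$ and $t=\{g(\beta)-\gamma\beta\}/\rho$, which is positive in all the stated cases. Let $\theta^1$ have success probabilities $(1-\epsilon,e^{-t},e^{-2t},\dots,e^{-2t})$, and obtain $\theta^2$ by exchanging the first two. Take $\beta_1=\beta_2=\beta$, $p=(1/2,1/2)$ and $\lambda=(\theta^1+\theta^2)/2$.

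Formula (1) can be written as
$$J_j(z,y)=-(z+y)\log\int f(\cdot,\theta_b)^{z/(z+y)}f(\cdot,\theta_j)^{y/(z+y)}\,d\mu .$$
At $\theta^1$ this gives $J_2(z,y)\to yt$ as $\epsilon\to0$. Thus $\Lambda_1=\Lambda_2\to g(\beta)$ and $\bar v_1=\bar v_2\to(\beta+t)/2$, while the other coordinates of $\bar v$ vanish. It follows that (7) fails for small $\epsilon$ if
$$(\rho+\gamma)e^{-(\beta+t)/2}+(K-2)\gamma>\rho e^{-\beta}+(K-1)\gamma .$$
After substituting $t$, this reads
$$\log\{1+6(K-1)\gamma\}-(K-2)\gamma\log7>2\rho\log\frac{\rho+7\gamma}{\rho+\gamma}.\tag{9}$$

As $\gamma\to0$, the difference of the two sides, divided by $\gamma$, tends to $6(K-3)-(K-2)\log7$. This is positive for $K\ge4$. The two sides are approximately $0.2296$ and $0.2214$ at $(4,0.02)$, and $0.4966$ and $0.4836$ at $(5,0.05)$. The necessity argument in Appendix B uses only the pairs involved, so no policy is tail optimal at both $\theta^1$ and $\theta^2$. ∎

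Part (3) is proven in Appendix D.

For two treatments a simple procedure suffices. Assign the first subject by a fair coin. After $t\ge1$ subjects, proceed as follows.

**Step 1.** If $N_k(t)<\gamma t$ for one treatment $k$, favor that treatment.

**Step 2.** Otherwise, if $|\bar Y_1(t)-\bar Y_2(t)|>t^{-1/3}$, favor the treatment with the larger sample mean.

**Step 3.** Otherwise, use a fair coin.

**Proposition 3.5.** *For $K=2$ this procedure is uniformly tail optimal. When $\theta_1=\theta_2$, it gives $N_1(n)/n\to1/2$ a.s.*

The proof is in Appendix A. The procedure thus has all the limits stated in Theorem 3.3 of Yi and Wang (2023), together with the best possible left tail exponent.

Step 1 is a correction of the kind used by Efron (1971) and Hu et al. (2009), and it cannot be replaced by a fixed burn-in. With positive probability, the early responses to the better treatment all lie a fixed distance below every running mean of the other treatment. Without Step 1, $N_b(n)$ then stays bounded with probability at least $c(1-\gamma)^n$ for some $c>0$. In contrast, $I_\theta(x)\to-\log\gamma$ as $x\to0$.

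## 4. Numerical illustration

The minimum in (4) has a simple form. If $J\ge\mathrm{kl}(\gamma,\rho)$, then $I_\theta(x)=\mathrm{kl}(x,\rho)$ for $x<\rho$. This is the exponent obtained when the best treatment is known in advance.

Otherwise, let $x_-<\gamma<x_+$ be the solutions $y$ of $\mathrm{kl}(\gamma,y)=\mathrm{kl}(\gamma,\rho)-J$. The tangents to $\mathrm{kl}(\cdot,\rho)$ at these two points pass through $(\gamma,J)$. Hence
$$I_\theta(x)=\mathrm{kl}(x,\rho)-\mathrm{kl}(x,x_\pm)\quad\text{for }x\text{ between }\gamma\text{ and }x_\pm,$$
and $I_\theta(x)=\mathrm{kl}(x,\rho)$ for the other $x<\rho$.

Table 1 evaluates the exponents for some scenarios of Yi and Wang (2023). The last column is the exponent of the probability that two equal groups have their sample means in the wrong order.

**Table 1.** Optimal exponents for $K=2$ and $\gamma=0.25$.

| Responses | Means | $I_\theta(0.25)$ | $I_\theta(0.5)$ | $J_2(1/2,1/2)$ |
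|---|---|---|---|---|
| Binary | 0.6, 0.4 | 0.0153 | 0.0076 | 0.0204 |
| Binary | 0.7, 0.4 | 0.0360 | 0.0178 | 0.0477 |
| Binary | 0.9, 0.6 | 0.0546 | 0.0267 | 0.0674 |
| Exponential | 7, 5 | 0.0100 | 0.0050 | 0.0141 |
| Exponential | 9, 5 | 0.0292 | 0.0144 | 0.0426 |

In these scenarios, the best exponent for giving most subjects the inferior treatment is less than 40% of the last column. No burn-in or tuning that preserves average optimality can increase it. The exponents omit subexponential factors, so they should not be read as probability estimates for $n=100$ or $200$.

## 5. Conclusion

For one-parameter exponential families, the left tail of the allocation proportion under an average optimal policy can decay with exponent $I_\theta$ and no faster. One policy attains this exponent at all parameter values for two or three treatments. From four treatments on, the answer depends on the response distribution. For example, with five treatments and $\gamma=0.05$, such a policy exists for exponential responses and does not exist for binary responses.

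For $K\ge4$, Theorem 3.2 gives an exact criterion, but we have not identified all the floors that satisfy it. Our uniformly tail optimal policies for $K\ge3$ come from a general construction and have not been tuned for small trials.

## Appendix A. Proofs of Theorem 3.1 and Proposition 3.5

We regard the responses to each treatment as read in order from an independent and identically distributed sequence. By Azuma's inequality and the Borel–Cantelli lemma, every policy satisfies
$$N_k(n)-\sum_{i\le n}\pi_{ik}=o(n^{2/3})\quad\text{a.s.}\tag{10}$$
In particular $\liminf N_k(n)/n\ge\gamma$ a.s., and the sample means are strongly consistent.

*Proof of Theorem 3.1(1).* The first step is the change of measure of Lai and Robbins (1985), which Fan and Glynn (2021) also applied to tails. Let $j$ be second best and let $\epsilon>0$. Obtain $\lambda$ from $\theta$ by moving $\theta_b$ to $(\gamma\theta_b+\rho\theta_j)/(\gamma+\rho)$ and $\theta_j$ slightly above this value. Then $b(\lambda)=j$ and, by (1),
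$$J':=\sum_kW^j_kD(\lambda_k,\theta_k)<J+\epsilon .$$

Average optimality, the floor and (10) give $N_k(t)/t\to W^j_k$ in $P_\lambda$-probability. The log-likelihood ratio of $\lambda$ to $\theta$, divided by $t$, therefore tends to $J'$ in $P_\lambda$-probability. Consequently, for large $t$,
$$P_\theta\{N_b(t)\le(\gamma+\epsilon)t\}\ge\tfrac12e^{-t(J+\epsilon)}.$$

Given the first $t$ subjects, $N_b(n)-N_b(t)$ is stochastically smaller than a binomial $(n-t,\rho)$ variable. For $y\le\rho$, it is thus at most $y(n-t)$ with conditional probability at least $e^{-(n-t)\mathrm{kl}(y,\rho)-o(n)}$.

Take $t=\lfloor an\rfloor$, where $a\gamma+(1-a)y<x$, and omit the empty stage if $a$ is $0$ or $1$. Multiplying the two bounds and letting $\epsilon\to0$ gives
$$\liminf_n n^{-1}\log P_\theta(N_b(n)\le xn)\ge-I_\theta(x')\quad\text{for all }0<x'<x.$$
The continuity of $I_\theta$ completes the proof. ∎

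**Lemma A.1.** *Fix $\theta\in\Theta_*$. Suppose that, whenever $t\ge1$ and $\pi_{t+1}\ne W^b$, either $N_b(t)\ge\rho t$, or some $j\ne b$ with $N_j(t)\ge1$ satisfies*
$$N_b(t)\ge\gamma t,\qquad N_b(t)+N_j(t)\ge(\rho+\gamma)t-t^{2/3},\qquad \bar Y_j(t)\ge\bar Y_b(t)-t^{-1/3}.\tag{11}$$
*Then $\pi$ is tail optimal at $\theta$.*

*Proof.* Fix $\beta\ge0$. Consider the event that (11) holds with $N_b(t)=z\le\rho t$ and $N_j(t)=y$. Apply Chernoff's bound to the difference between the mean of the first $y$ responses to $j$ and the mean of the first $z$ responses to $b$, with multiplier $(\theta_b-\theta_j)zy/(z+y)$. It shows that the event has probability at most $\exp\{-J_j(z,y)+O(t^{2/3})\}$.

Write $z=\{a\gamma+(1-a)\rho\}t$ with $0\le a\le1$. Then $z\ge a\gamma t$ and $y\ge a\rho t-t^{2/3}$. By (1), $J_j(z,y)\ge\min(z/\gamma,y/\rho)J$, so
$$\beta z+J_j(z,y)\ge t\{a(\gamma\beta+J)+(1-a)\rho\beta\}-O(t^{2/3})\ge t\Lambda-O(t^{2/3}).$$
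Sum over the at most $Kt^2$ triples $(j,z,y)$, and add $e^{-\rho\beta t}$ for the event $N_b(t)\ge\rho t$. This gives
$$E_\theta[e^{-\beta N_b(t)};\ \pi_{t+1}\ne W^b]\le e^{-t\Lambda+O(t^{2/3})}.$$
Finally, split according to the last subject for whom $W^b$ is not used:
$$E_\theta e^{-\beta N_b(n)}\le e^{-ng(\beta)}+\sum_{t=0}^{n-1}E_\theta[e^{-\beta N_b(t)};\ \pi_{t+1}\ne W^b]\,e^{-(n-t-1)g(\beta)}\le e^{-n\Lambda+o(n)}.$$
This is (5). ∎

*Proof of Theorem 3.1(2).* Favor $j\ne b$ when all treatments have been used, $j$ has the strictly largest sample mean, and (11) holds. Otherwise favor $b$. Lemma A.1 applies whenever $b$ is best.

Suppose instead that $j\ne b$ is best. Almost surely, $j$ eventually has the largest sample mean, and only $W^j$ and $W^b$ are then used. Both give total probability $\rho+\gamma$ to $\{b,j\}$, so by (10) the second condition in (11) eventually holds. From then on, $b$ has probability $\gamma$ whenever $N_b(t)\ge\gamma t$. Applying (10) from the last $t\le n$ with $N_b(t)<\gamma t$, if there is one, gives $N_b(n)\le\gamma n+o(n)$. Hence $N_j(n)/n\to\rho$ a.s., and the policy is average optimal. ∎

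*Proof of Proposition 3.5.* If Step 1 favors the inferior treatment, then $N_b(t)>\rho t$. If Step 2 or Step 3 does not favor $b$, then (11) holds. Thus Lemma A.1 applies at every $\theta\in\Theta_*$.

If $\theta_1=\theta_2$, the law of the iterated logarithm shows that Step 2 is used only finitely often, a.s. Afterwards, a treatment with $N_k(t)\le t/2$ has probability at least $1/2$. The same use of (10) gives $N_k(n)\ge n/2-o(n)$ for both $k$. ∎

## Appendix B. Proof of Theorem 3.2

Write $b_i=b(\theta^i)$ and $\Gamma_i=\Gamma(\theta^i,\beta_i)$. Since $G$ is increasing, we may take $\lambda=\sum_ip_i\theta^i$ throughout. By (6),
$$\prod_i\big\{f(y,\theta^i_k)e^{-\beta_i\mathbf 1\{k=b_i\}}\big\}^{p_i}=f(y,\lambda_k)e^{-\bar v_k}.\tag{12}$$

*Necessity.* The allocation probabilities enter the likelihood as a factor free of $\theta$. Hölder's inequality and (12) therefore give, for every $n$,
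$$\prod_i\big\{E_{\theta^i}e^{-\beta_iN_{b_i}(n)}\big\}^{p_i}\ge E_\lambda\exp\Big\{-\sum_k\bar v_kN_k(n)\Big\}\ge e^{-nG(\bar v)}.$$
The last step follows by conditioning on one subject at a time. Hence $\sum_ip_ie_\pi(\theta^i,\beta_i)\le G(\bar v)$.

*Sufficiency for finitely many pairs.* Fix $s$ pairs and $\eta>0$. For $0<\epsilon\le1$, put
$$z_i(k,y)=f(y,\theta^i_k)e^{\Gamma_i-\beta_i\mathbf 1\{k=b_i\}},\qquad F_\epsilon(p,k)=\int\Big\{\sum_ip_iz_i(k,y)^\epsilon\Big\}^{1/\epsilon}\mu(dy).$$
The integrand is at most $\sum_iz_i(k,y)$, so $F_\epsilon$ is continuous in $p$. As $\epsilon\downarrow0$, power means decrease to the geometric mean. By (12), $F_\epsilon(p,k)$ decreases to the continuous function $\exp(\sum_ip_i\Gamma_i-\bar v_k)$, and the convergence is uniform by Dini's theorem. By (7), we can thus fix $\epsilon$ such that
$$\min_j\sum_kW^j_kF_\epsilon(p,k)\le e^\eta\quad\text{for all }p.\tag{13}$$

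Let $Z_i(t)=\prod_{l\le t}z_i(\delta_l,Y_l)$, and let $p_i(t)$ be proportional to $Z_i(t)^\epsilon$. For subject $t+1$, favor the first $j$ that attains the minimum in (13) at $p(t)$. The potential $\Phi_t=\{\sum_iZ_i(t)^\epsilon\}^{1/\epsilon}$ satisfies
$$\Phi_{t+1}=\Phi_t\Big\{\sum_ip_i(t)z_i(\delta_{t+1},Y_{t+1})^\epsilon\Big\}^{1/\epsilon}.$$
Integrate over histories with respect to $\prod_l\pi_{l,\delta_l}\,\mu(dy_l)$, summing over the allocations. By (13), for all $n$ and $i$,
$$e^{n\Gamma_i}E_{\theta^i}e^{-\beta_iN_{b_i}(n)}=\int Z_i(n)\le\int\Phi_n\le s^{1/\epsilon}e^{\eta n}.\tag{14}$$

*Sufficiency for all pairs.* Take a dense sequence of pairs. Let $\pi^{(s)}$ be the policy just constructed for the first $s$ pairs with $\eta=1/s$, and let $C_s$ be its constant $s^{1/\epsilon}$. Choose integers $0=n_1<n_2<\cdots$ with $n_s\ge s\sum_{l\le s}\log C_l$. Let $\pi$ run $\pi^{(s)}$ afresh on subjects $n_s+1,\dots,n_{s+1}$. Multiplying (14) over the blocks with $s\ge i$ gives $e_\pi(\theta^i,\beta_i)\ge\Gamma_i$ for every $i$.

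Now fix any $(\theta,\beta)$ and $q>1$. For $\theta^i$ close to $\theta$ we have $b_i=b$, and
$$\omega_i=\max_k\{\psi(q\theta_k-(q-1)\theta^i_k)-q\psi(\theta_k)+(q-1)\psi(\theta^i_k)\}$$
is finite. Under $\theta^i$, the likelihood ratio of $\theta$ to $\theta^i$ has $q$th moment at most $e^{n\omega_i}$. Since $e^{-\beta_iN_b(n)}\le1$, Hölder's inequality gives
$$e_\pi(\theta,\beta)\ge(1-1/q)\Gamma_i-\omega_i/q-|\beta-\beta_i|.$$
Let $(\theta^i,\beta_i)\to(\theta,\beta)$, so that $\omega_i\to0$, and then let $q\to\infty$. ∎

## Appendix C. Proof of Lemma 3.3

Here $\rho=1-2\gamma$. Denote the pairs by $(\theta,\beta)$ and $(\theta',\beta')$, with vectors $v,v'$, exponents $\Lambda,\Lambda'$ and weights $p$, $p'=1-p$. Put $\bar\Lambda=p\Lambda+p'\Lambda'$.

If the best treatments agree, then $G(\bar v)\ge g(p\beta+p'\beta')\ge\bar\Lambda$. Otherwise, relabel the pairs and treatments so that $b(\theta)=1$, $b(\theta')=2$ and $\lambda_1\ge\lambda_2$.

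*Removing the response distribution.* Put $u=v_1$, $u'=v'_2$, $t=D^-(\lambda_1,\theta_2)$, $t'=D^-(\lambda_2,\theta'_1)$ and
$$s=\int_{\lambda_2}^{\lambda_1}(a-\theta_2)^+\psi''(a)\,da,\qquad s'=\int_{\lambda_2}^{\lambda_1}(a-\theta_1')^+\psi''(a)\,da .$$
Then $0\le s\le t$ and, coordinatewise,
$$v\ge(u,\ t-s,\ 0),\qquad v'\ge(t'+s',\ u',\ 0).\tag{15}$$
Applying (2) at $\xi=\lambda_1$ for $\theta$ and at $\xi=\lambda_2$ for $\theta'$ gives
$$\Lambda\le\min\{g(u),\gamma u+\rho t\},\qquad\Lambda'\le\min\{g(u'),\gamma u'+\rho t'\}.\tag{16}$$
Moreover,
$$s'\ge s\quad\text{or}\quad s't\ge st'.\tag{17}$$
The first alternative holds if $\theta'_1\le\theta_2$. If $\theta_1'>\theta_2$, then for $a\le a'$,
$$(a'-\theta'_1)^+(a-\theta_2)^+\ge(a'-\theta_2)^+(a-\theta'_1)^+ .$$
Integrating against $\psi''(a)\psi''(a')$ over $a<\lambda_2<a'<\lambda_1$ gives $s'(t-s)\ge st'$, and hence the second alternative.

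Shrinking $t$ and $s$ by a common factor preserves (15) and (17). We may therefore assume, keeping (16), that either $t=s=0$ or $\Lambda=\gamma u+\rho t$.

Replace $v,v'$ by their lower bounds in (15). Then $G(\bar v)-\bar\Lambda$ is nonnegative at $p=0$ and $p=1$. It is concave in $p$ on the interval where $\bar v_1\ge\bar v_2$, and on the interval where $\bar v_1\le\bar v_2$. It remains to treat $0<p<1$ with
$$m:=pu+p'(t'+s')=p'u'+p(t-s),\tag{18}$$
and to prove that
$$\bar\Lambda\le g_2(m):=G(m,m,0)=-\log\{\gamma+(1-\gamma)e^{-m}\}.$$

*An auxiliary function.* For $0\le L<-\log(2\gamma)$, define
$$H(L)=\rho g^{-1}(L)-L=-\rho\log\Big\{1-\frac{2\gamma(e^L-1)}{\rho}\Big\}-2\gamma L .$$
This is a power series in $L$ with nonnegative coefficients and no constant or linear term. For $w\ge0$, the function $-c\log(1-w/c)$ is nonincreasing in $c>w$. Comparing $c=\rho/2$ with $c=1-\gamma$ at $w=\gamma(e^L-1)$ gives
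$$L+\tfrac12H(L)\ge(1-\gamma)\Big[L-\log\Big\{1-\frac{\gamma(e^L-1)}{1-\gamma}\Big\}\Big]=(1-\gamma)g_2^{-1}(L).\tag{19}$$

By (16), $\rho u\ge\Lambda+H(\Lambda)$ and $\rho u'\ge\Lambda'+H(\Lambda')$. Combine the two expressions in (18), first with weights $(\rho,\gamma)$ and then with weights $(\gamma,\rho)$. Using (16) and dropping nonnegative terms, we get
$$\begin{aligned}(1-\gamma)m-\bar\Lambda&\ge pH(\Lambda)+\rho p's',\\ (1-\gamma)m-\bar\Lambda&\ge p'H(\Lambda')-\rho ps .\end{aligned}\tag{20}$$

*Case 1: $s'\ge s$.* Averaging (20) with weights $p,p'$ gives
$$(1-\gamma)m-\bar\Lambda\ge p^2H(\Lambda)+p'^2H(\Lambda').$$
For each integer $r\ge2$, write $p\Lambda=(p^2\Lambda^r)^{1/r}\,p^{(r-2)/r}\,1^{1/r}$, and likewise for $p'\Lambda'$. Hölder's inequality gives $\bar\Lambda^r\le2(p^2\Lambda^r+p'^2\Lambda'^r)$. Summing over the series of $H$ yields $(1-\gamma)m\ge\bar\Lambda+H(\bar\Lambda)/2$. By (19), $\bar\Lambda\le g_2(m)$.

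*Case 2: $p's'\ge ps$.* Average (20) with equal weights and use the convexity of $H$. Again $(1-\gamma)m\ge\bar\Lambda+H(\bar\Lambda)/2$, and (19) applies.

*Case 3: $e^m\ge\rho/\gamma$.* We have $\bar\Lambda\le g(pu+p'u')\le g(2m)$. Also $g(2m)\le g_2(m)$, because
$$e^{-g(2m)}-e^{-g_2(m)}=(1-e^{-m})(\gamma-\rho e^{-m})\ge0 .$$

*Case 4: none of the above.* Now $t\ge s>0$, so $\Lambda=\gamma u+\rho t$. Put $\sigma=p't'/(pt)$. By (17),
$$\sigma\le\frac{p's'}{ps}<\min\{1,p'/p\}.$$
The first expression in (18) becomes
$$m=2\sigma p\,\frac{u+t}2+(1-\sigma)pu+p's'.\tag{21}$$
Since $p(t-s)\ge\sigma p(t-s)\ge p't'-p's'$, (18) also gives $p'u'\le pu+2p's'$. Hence $p'\Lambda'\le\gamma pu+\rho\sigma pt+2\gamma p's'$, and so
$$\bar\Lambda\le2\sigma p\Lambda+(1-\sigma)p\{g(u)+\gamma u\}+2\gamma p's'.\tag{22}$$

Let $w\mapsto h+yw$ be the tangent to the concave function $g_2$ at $m$. Then $h\ge0$. We bound the three terms of (22) by means of this tangent.

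First, $(1-\gamma)(u+t)\ge\rho u+(\gamma u+\rho t)\ge2\Lambda+H(\Lambda)$. Thus (19) gives $\Lambda\le g_2((u+t)/2)\le h+y(u+t)/2$.

Second, for $0\le w\le m$ and $x=e^w\le\rho/\gamma$,
$$g_2'(w)-g'(w)=\frac{\gamma x}{1+(x-1)\{3\gamma+2\gamma^2(x-1)\}}\ge\gamma,$$
because $3\gamma+2\gamma^2(x-1)\le3\gamma+2\gamma(\rho-\gamma)\le1$. So the concave function $g(w)+\gamma w$ is at most $g_2(w)$ on $[0,m]$ and has slope at most $y$ at $m$. It therefore lies below the tangent on all of $[0,\infty)$, and $g(u)+\gamma u\le h+yu$.

Third, $y\ge g'(m)+\gamma\ge1/3+\gamma\ge2\gamma$.

Since $(1+\sigma)p\le1$, (21) and (22) now give
$$\bar\Lambda\le(1+\sigma)ph+ym\le h+ym=g_2(m).\qquad∎$$

## Appendix D. Proof of Theorem 3.4(3)

We verify (7) for $\Gamma=\Lambda$. Put $T=1-\rho\le1/5$ and $M=-\log T$, so that $g\le M$. Relabel so that $\lambda_1$ is largest. It suffices to find a probability vector $q$ and a number $h$ with
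$$\text{(a) }\ \Lambda_i\le h+q\cdot v^i\ \text{ for all }i,\qquad\text{(b) }\ h+q\cdot\bar v\le G(\bar v).$$

In (b) we may replace $\bar v$ by $w$, where $w_k=\bar v_k-\min_l\bar v_l$. Put $m=\max_kw_k$ and $S=\sum_kw_k$. By (8), we may assume $m>0$. If $\sum'$ omits one largest coordinate, then
$$e^{-G(w)}=e^{-g(m)}-\gamma{\sum_k}'(1-e^{-w_k}).\tag{23}$$
We take $q=(y,z,\dots,z)$ with $y+(K-1)z\le1$, and add the remaining mass to a coordinate where $w$ vanishes.

*Case 1: $e^m\ge\rho/\gamma$.* Take $y=z=g'(S)\le1/K$ and $h=g(S)-Sy$. Then (a) follows from $g(\beta_i)\le h+y\beta_i$. The term subtracted in (23) is at least $\rho e^{-m}(1-e^{-(S-m)})$. Hence $G(w)\ge g(S)=h+q\cdot w$, which is (b).

*Case 2: $e^m<\rho/\gamma$.* Put $R=e^m-1$ and
$$y=g'(m)=\frac{\rho}{1+TR},\qquad z=\frac{\gamma R}{m(1+TR)},\qquad h=g(m)-my .$$
Since $1\le R/m\le e^m$, we have $\gamma/\rho\le z/y\le1$ and $y+(K-1)z\le1$. Inserting $1-e^{-w_k}\ge w_k(1-e^{-m})/m$ in (23) gives $e^{-G(w)}\le e^{-g(m)}\{1-z(S-m)\}$. Therefore
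$$G(w)\ge h+ym+z(S-m)\ge h+q\cdot w,$$
which is (b).

For pairs with best treatment 1, (a) follows as in Case 1. Consider a pair $(\theta,\beta)$ with vector $v$ and best treatment $b\ne1$. Put $\alpha=1-h/M\in(0,1]$. The definition of $\Lambda$ and (3) give
$$\Lambda\le h+\alpha\{\gamma\beta+J_1(\gamma,\rho)\},\qquad q\cdot v\ge z\beta+J_1(z,y).$$
By (1),
$$J_1(z,y)=\frac{zy}{z+y}\,\frac{(\theta_b-\theta_1)^2}{2}\,E\psi''(U),$$
where $U$ is triangular on $[\theta_1,\theta_b]$ with mode $(z\theta_b+y\theta_1)/(z+y)$. The law of $U$ increases stochastically with $z/y$, and $\psi''$ is nondecreasing. As $z/y\ge\gamma/\rho$, both $J_1(z,y)\ge\alpha J_1(\gamma,\rho)$ and $z\ge\alpha\gamma$, and hence (a), will follow from
$$\frac{zy}{z+y}\ge\alpha\frac{\gamma\rho}{\gamma+\rho}.\tag{24}$$

Using $\gamma/\rho\le e^{-m}$, we find
$$\frac\gamma z+\frac\gamma y\le Q+\frac\gamma\rho,\qquad Q=\frac mR+Tm+T(1-e^{-m}).$$
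Thus (24) holds if $\alpha Q\le1$. We check this on three ranges, using that $m/R$ is convex and decreasing in $m$.

For $m\le1$, we have $Q\le m/R+2m/5$. This convex bound tends to $1$ at $m=0$ and is below $0.99$ at $m=1$.

For $1\le m\le3/(5T)$, we have $Q\le m/R+Tm+T$. This convex bound is below $0.99$ at the left endpoint. At the right endpoint, which is at least $3$, it is below $0.16+0.6+0.2$.

For $m\ge3/(5T)\ge3$, we have
$$\alpha M=M-g(m)+mg'(m)\le\frac{(1+m)e^{-m}}T,\qquad \frac QT\le\frac{5m^2}{3R}+m+1\le m+2 .$$
Hence $\alpha Q\le(1+m)(2+m)e^{-m}/\log5\le20e^{-3}/\log5<1$. ∎
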